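# A SHORT PROOF OF EFFICIENCY ESTIMATES FOR CLASSIFIERS BASED ON REGULARIZED EMPIRICAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The Norkin–Keyzer estimates for the mean misclassification probability of support vector machines are derived directly from the optimality condition of the training problem. One argument covers the absolute, hinge, and quadratic losses and all values of the regularization parameter. A stronger estimate is obtained, in which the coefficient of the regularization term cannot be reduced.

**Keywords:** binary classification, support vector machine (SVM), reproducing kernel, optimality condition, leave-one-out argument, rate of convergence.

## INTRODUCTION

This paper concerns the amount \(\Delta\) by which the misclassification probability of an SVM exceeds the Bayesian minimum. Norkin and Keyzer [1, Theorems 7 and 8] estimated the mean of \(\Delta\) in terms of the sample size \(m\) and the regularization parameter \(\lambda\). They assumed that the conditional median or conditional mean \(f^*\) of the label belongs to a Hilbert space with a reproducing kernel bounded by \(K^2\). Their proof combines two comparison theorems between risk functionals with an estimate of the convex risk quoted from earlier work (cf. [2]).

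The shortest earlier route known to us also has two stages. First, the convex risk is estimated from the stability of the solution under a change of one observation, following Bousquet and Elisseeff [3] and Zhang [4]; a concise account is given in [5, Ch. 13]. A comparison inequality [6, 7] then converts the result into an estimate of \(\Delta\).

The first stage is brief for Lipschitz losses, but the quadratic loss needs more. In [5] it receives a second stability proof, based on a self-bounding inequality for smooth functions and a lower bound on \(\lambda m\). Lei and Ying [8, Proposition D.6] treat both kinds of loss by self-bounding and obtain an implicit inequality for the risk. Mourtada and Rosasco [9] use the Sherman–Morrison identity and operator convexity. Moreover, for the quadratic loss the second stage turns the usual term \(\lambda\|f^*\|^2\) into \(4\lambda\|f^*\|^2\), whereas Theorem 8 of [1] is stated without this factor.

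We estimate, instead of the convex risk, the rate at which the loss decreases in the direction of \(f^*\). The optimality condition bounds this quantity from above, and a misclassification bounds it from below. This gives

\[
E_m\Delta^q\le \lambda\|f^*\|^2+\frac{q^3K^2}{\lambda m},
\]

where \(q=1\) for the absolute and hinge losses and \(q=2\) for the quadratic loss.

The individual devices are known. Comparing the solutions with and without one observation comes from [3, 4], and using convexity at the classification threshold comes from [6, 7]. Projection onto the interval between the labels is used in [10]. The curvature of the quadratic loss is exploited within a stability argument in [11]. For the two Lipschitz losses taken alone, our proof is the classical leave-one-out argument in compressed form, and we claim no new mechanism there. The simplification concerns the result as a whole: the separate analysis of the quadratic loss is replaced by a sign check for real numbers, and the factor 4 does not arise.

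Section 1 expresses \(\Delta\) as an expectation. Section 2 relates it to the descent of the loss, and Section 3 gives the optimality condition. The main estimate is proved in Section 4, and the estimates of [1] are deduced in Section 5.

## 1. BAYESIAN RISK OF A THRESHOLD CLASSIFIER

Let \((y,x)\) be a random pair with distribution \(P\), where \(x\in X\) and the label \(y\) takes two values. Put \(p(x)=P\{y=1\mid x\}\). We consider three cases.

| Loss \(c(y,t)\) | Labels | \(f^*(x)\) | \(q\) |
|---|---|---|---|
| \(\lvert y-t\rvert\) | \(0,\ 1\) | a conditional median of \(y\) | 1 |
| \(\max\{0,1-yt\}\) | \(-1,\ 1\) | a conditional median of \(y\) | 1 |
| \((y-t)^2\) | \(0,\ 1\) | the conditional mean \(p(x)\) | 2 |

The hinge loss requires its usual labels \(\pm1\), since it is constant for \(y=0\).

Let \(I(t)\) be the label 1 if \(t>1/2\) and the other label otherwise. In all three cases \(I(f^*(x))\) is a most probable label at \(x\), so this classifier attains the least possible misclassification probability \(P^*\). Choosing the other label increases the conditional probability of error by \(|2p(x)-1|\). Hence, for every measurable \(f\),

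\[
\Delta(f):=P\{I(f(x))\ne y\}-P^*=E\,\delta(x,f(x)), \tag{1}
\]

where \(\delta(x,t)=|2p(x)-1|\) if \(I(t)\ne I(f^*(x))\), and \(\delta(x,t)=0\) otherwise.

## 2. MISCLASSIFICATION RELATED TO THE DESCENT OF CONVEX LOSS FUNCTIONS

Define the descent of the loss from \(s\) toward \(t\) by

\[
d_y(s,t)=\begin{cases}c(y,s)-c(y,t), & q=1,\\ 2(s-y)(s-t), & q=2.\end{cases}
\]

For \(0\le\varepsilon\le1\) it satisfies

\[
c(y,s+\varepsilon(t-s))\le c(y,s)-\varepsilon d_y(s,t)+\varepsilon^2(t-s)^2, \tag{2}
\]

\[
d_y(s,t)+d_y(t,s)\ge0. \tag{3}
\]

Indeed, (2) follows from convexity for \(q=1\) and is an identity for \(q=2\). The sum in (3) equals \(0\) and \(2(s-t)^2\), respectively.

**THEOREM 1** (lower estimate of the descent). For a fixed \(x\) and any real \(t\),

\[
\delta(x,t)^q\le 2E\{d_y(t,f^*(x))\mid x\}. \tag{4}
\]

**Proof.** Denote the conditional expectation by \(D(t)\), and write \(p=p(x)\). The function \(D\) is convex and vanishes at \(f^*(x)\).

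For \(q=2\), we have \(D(t)=2(t-p)^2\). For \(q=1\), the function \(D\) is affine with slope \(1-2p\) between the two labels and does not decrease as \(t\) moves away from that interval. It is therefore minimal at the median, which for \(p\ne1/2\) is a label and so lies at distance at least \(1/2\) from the threshold.

In both cases, \(D\ge0\) and \(2D(1/2)\ge|2p-1|^q\). If \(\delta(x,t)\ne0\), then \(1/2\) lies between \(f^*(x)\) and \(t\), and convexity gives \(D(t)\ge D(1/2)\). ∎

## 3. OPTIMALITY CONDITION FOR THE SUPPORT VECTOR MACHINE

Let \(H_k\) be a Hilbert space of functions on \(X\) with a measurable reproducing kernel \(k\) and norm \(\|\cdot\|\).

**Assumption 1** (bounded kernel). \(K^2=\sup_{x\in X}k(x,x)<\infty\).

**Assumption 2** (no approximation error). \(f^*\in H_k\).

By the reproducing property, \(|g(x)|\le K\|g\|\) for all \(g\in H_k\) and \(x\in X\).

Fix \(m\ge1\) and \(\lambda>0\). Let \((y_i,x_i)\), \(i=0,1,\ldots,m\), be independent pairs with distribution \(P\). For \(S\subseteq\{0,\ldots,m\}\), consider the problem

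\[
\sum_{i\in S}c(y_i,u(x_i))+\lambda m\|u\|^2\to\min_{u\in H_k}. \tag{5}
\]

The objective is continuous and strongly convex, so it has a unique minimizer. For \(S=\{1,\ldots,m\}\), this is the SVM solution \(f_m^\lambda\) of [1]. We write \(\Delta_m^\lambda=\Delta(f_m^\lambda)\) and denote expectation over this training sample by \(E_m\). Comparison with \(u=0\) bounds the norms of the minimizers uniformly over all samples, so every expectation below is finite.

Abbreviate \(d_i(u,g)=d_{y_i}(u(x_i),g(x_i))\). If \(u\) solves (5), then

\[
\sum_{i\in S}d_i(u,g)\le2\lambda m\,\langle u,g-u\rangle\qquad\text{for all }g\in H_k. \tag{6}
\]

To see this, replace \(u\) by \(u+\varepsilon(g-u)\). The change in the objective is nonnegative, and by (2) it is at most

\[
\varepsilon\Big(2\lambda m\langle u,g-u\rangle-\sum_{i\in S}d_i(u,g)\Big)+O(\varepsilon^2).
\]

Dividing by \(\varepsilon\) and letting \(\varepsilon\downarrow0\) gives (6).

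## 4. SVM ERROR ESTIMATED BY ADDING ONE OBSERVATION

**THEOREM 2** (main estimate). Under Assumptions 1 and 2, for each of the three losses and all \(m\ge1\), \(\lambda>0\),

\[
E_m(\Delta_m^\lambda)^q\le\lambda\|f^*\|^2+\frac{q^3K^2}{\lambda m}. \tag{7}
\]

**Proof.** Let \(f=f_m^\lambda\), and let \(h\) solve (5) for \(S=\{0,\ldots,m\}\). Put

\[
s=h(x_0),\qquad t=f(x_0),\qquad t^*=f^*(x_0),\qquad d=d_{y_0},\qquad \tau=\frac{K^2}{\lambda m}.
\]

Inequality (6) for the pair \((u,g)=(h,f^*)\) gives

\[
\sum_{i=0}^m d_i(h,f^*)\le2\lambda m\langle h,f^*-h\rangle\le\frac{\lambda m}{2}\|f^*\|^2,
\]

where the last step is equivalent to \(\|f^*-2h\|^2\ge0\). Since \(h\) is symmetric in the \(m+1\) observations, the terms on the left have equal expectations. Therefore,

\[
2E\,d(s,t^*)\le\lambda\|f^*\|^2. \tag{8}
\]

Now add inequalities (6) for the pairs \((h,f)\) and \((f,h)\). By (3), the terms with \(i\ge1\) can be dropped, which leaves \(d(s,t)\le-2\lambda m\|f-h\|^2\). Hence

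\[
(t-s)^2\le K^2\|f-h\|^2\le-\frac{\tau}{2}\,d(s,t). \tag{9}
\]

Put \(\bar t=t\) for \(q=1\), and let \(\bar t\) be the point of \([0,1]\) nearest to \(t\) for \(q=2\). We claim that

\[
d(\bar t,t^*)\le d(s,t^*)+\frac{q^3\tau}{2}. \tag{10}
\]

For \(q=1\), we have \(-d(s,t)\le|t-s|\), so (9) gives \(|t-s|\le\tau/2\). This proves (10), because \(d(\cdot,t^*)\) is 1-Lipschitz.

For \(q=2\), inequality (9) reads \((t-s)^2\le\tau(s-y_0)(t-s)\). Thus \(s>1\) forces \(t\ge s\), and \(s<0\) forces \(t\le s\), while \(s\in[0,1]\) forces \(|t-s|\le\tau\). In every case \(|\bar t-\bar s|\le\tau\), where \(\bar s\) is the point of \([0,1]\) nearest to \(s\). The parabola \(d(r,t^*)=2(r-y_0)(r-t^*)\) has both roots in \([0,1]\). It is therefore 4-Lipschitz on \([0,1]\) and satisfies \(d(\bar s,t^*)\le d(s,t^*)\), which proves (10).

Finally, \(I(\bar t)=I(t)\), and \(\bar t\) is determined by \(x_0\) and the training sample. We may thus apply (4) conditionally on these variables. Using (1) with Jensen's inequality, and then (4), (10), and (8), we obtain

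\[
E_m(\Delta_m^\lambda)^q\le E\,\delta(x_0,\bar t)^q\le2E\,d(\bar t,t^*)\le\lambda\|f^*\|^2+q^3\tau. \qquad ∎
\]

The coefficient of \(\lambda\|f^*\|^2\) in (7) cannot be reduced for any of the three losses.

**Example.** Let \(X\) be a single point, \(k=1\), \(\lambda=1\), and \(y=1\) with probability one. Then \(f^*=1\), and \(f_m^\lambda=1/2\) for each loss. Hence \(\Delta_m^\lambda=1=\lambda\|f^*\|^2\) for every \(m\), while the second term of (7) tends to zero.

## 5. SVM EFFICIENCY ESTIMATES OF NORKIN AND KEYZER

In [1], \(f^*\) belongs to a class \(F\subseteq H_k\), and the error is measured from the least misclassification probability in \(F\). This minimum equals \(P^*\), so the quantity estimated there is \(\Delta_m^\lambda\).

The estimates involve \(C=\max_y c(y,0)=1\) and a common Lipschitz constant \(L\) of the two functions \(c(y,\cdot)\) on the set of values of functions from \(F\). We have \(L\ge1\). Indeed, for \(q=1\), one of the two losses grows with unit slope from a value of \(f^*\) to any other given point. For \(q=2\), the difference of the two losses is \(2t-1\). (If the set of values is a single point, the Lipschitz condition is void, and we take \(L\ge1\) by convention.) Put

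\[
B=2\,\frac{2C+L\|f^*\|_\infty}{\sqrt m}+\frac{LK(5LK+2\sqrt{2LC})}{\lambda\sqrt m}+\lambda\|f^*\|^2. \tag{11}
\]

**THEOREM 3** (the efficiency estimates of [1, Theorems 7 and 8]). Under Assumptions 1 and 2, for all \(m\ge1\) and \(\lambda>0\), we have \(E_m\Delta_m^\lambda\le2B\) for the absolute and hinge losses, and \(E_m\Delta_m^\lambda\le B^{1/2}\) for the quadratic loss.

**Proof.** It suffices to show that \((E_m\Delta_m^\lambda)^q\le B\). If \(m\le16\), then \(B\ge4/\sqrt m\ge1\). If \(m>16\), then \(q^3/m\le5L^2/\sqrt m\), and the claim follows from (7) and Jensen's inequality. ∎

For the choice \(\lambda=\Lambda\ln m/m^{1/4}\) made in [1], where \(\Lambda>0\) and \(m\ge2\), these estimates hold with

\[
B=2\,\frac{2C+L\|f^*\|_\infty}{\sqrt m}+\frac{LK(5LK+2\sqrt{2LC})}{\Lambda m^{1/4}\ln m}+\frac{\Lambda\ln m}{m^{1/4}}\|f^*\|^2 .
\]

**Remark.** The last term of (11) is taken from inequality (19) of [1], from which Theorems 7 and 8 are derived there. In the text available to us, the displays of those theorems have \(1/m\) and \(1/\ln m\) in place of the factor \(\lambda\), and their specializations have \(\sqrt m\) in every denominator. These must be misprints. The Example, with \(\Lambda\) chosen so that \(\lambda=1\), contradicts all four displays for large \(m\).

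The orders shown in those specializations are nevertheless attained with a smaller parameter. For \(\lambda=\Lambda/\sqrt m\), estimate (7) gives

\[
E_m\Delta_m^\lambda\le\left(\frac{\Lambda\|f^*\|^2+q^3K^2/\Lambda}{\sqrt m}\right)^{1/q}.
\]

This is of order \(m^{-1/2}\) for the absolute and hinge losses and of order \(m^{-1/4}\) for the quadratic loss.

## CONCLUSIONS

Both efficiency estimates of [1] follow from one optimality condition, the symmetry of the sample, and elementary inequalities in one real variable. The proof uses no concentration inequality, self-bounding inequality, duality, or operator calculus.

The unbounded slope of the quadratic loss causes no difficulty. If a fitted value lies outside the interval between the labels, removing its observation can only move it farther away, and the classifier does not register this change.

Estimate (7) contains neither \(L\) nor \(\|f^*\|_\infty\), and it has \(1/(\lambda m)\) in place of \(1/(\lambda\sqrt m)\). Consequently, under Assumptions 1 and 2, the mean misclassification probability tends to the Bayesian minimum whenever \(\lambda\to0\) and \(\lambda m\to\infty\).
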